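# A Short Proof of the Linear Problem Kernel for Hierarchical Tree Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Hartung, Komusiewicz, Niedermeier, and Uhlmann [AAAI 2010] showed that $M$-Hierarchical Tree Clustering has a problem kernel with $2k\cdot(M+2)$ elements, computable in $O(M\cdot n^3)$ time. We give a short, self-contained proof. It uses a single data reduction rule, which greedily marks some elements and deletes the others. The rule changes neither a distance nor the parameter, and there is no recursion over the levels of the hierarchy. It leaves $(2M+3)\cdot k$ elements and runs in $O(n^3)$ time. Changing one threshold in the rule lowers the bound to $5k$.

## 1. Introduction

A common way to cluster data hierarchically is to fit an ultrametric to the measured dissimilarities. Finding a best fit is NP-hard [7], but an instance that is close to an ultrametric can be shrunk in polynomial time to a small equivalent one. The main theorem of Guo et al. [6] bounds the number of remaining elements linearly in the fitting error. The purpose of this note is to derive that theorem from one elementary exchange argument.

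**Hierarchical Tree Clustering.** Let $M\ge 1$ be an integer. A *distance function* on a finite set $X$ is a symmetric function $D:X\times X\to\{0,\dots,M+1\}$ with $D(x,y)=0$ exactly if $x=y$.

**Definition 1.** *A distance function $U$ is an* ultrametric *if $U(x,y)\le\max\{U(x,z),U(y,z)\}$ for all $x,y,z$. Equivalently, in every triple of elements the largest of the three distances occurs at least twice.*

The $M$-Hierarchical Tree Clustering problem is the following.

> **Input:** A distance function $D$ on a set $X$ and an integer $k\ge0$.
>
> **Question:** Does some ultrametric $U$ on $X$ satisfy $\sum_{\{x,y\}\subseteq X}|U(x,y)-D(x,y)|\le k$?

The case $M=1$ is Cluster Editing.

**Related Work.** Guo et al. [6] gave problem kernels with $k\cdot(k+2)$ and with $2k\cdot(M+2)$ elements, both computable in $O(M\cdot n^3)$ time. The linear kernel combines a decomposition lemma, a rule for conflict-free elements, and a rule for large critical cliques that is applied recursively to $M$ threshold graphs. Cao and Chen [4] improved the bound to $2k$ by extending their edge-cut technique for Cluster Editing [3]. Both approaches first prove that certain dense, loosely attached sets stay together in an optimal solution. They then edit the instance accordingly, repeat this down the hierarchy, and analyze the instances on which the process stops.

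Closest to our method is the recent $6k$-vertex kernel of Bandyapadhyay et al. [2] for Metric and Ultrametric Violation Distance. It packs pair-disjoint violated triangles, keeps private witnesses selected by a maximum matching, and deletes all other vertices. Our rule follows the same outline, which is related to the conflict packing technique of Paul, Perez, and Thomassé [8]. In [2], however, only the *number* of changed distances counts. Their exchange argument may reassign a changed distance for free, so it does not bound the cost considered here.

To put a deleted element back, we use the pivot step of Ailon and Charikar [1], applied to a solution instead of the input. For elements in no violated triangle, such a reinsertion appears in [6] and in the work of Fomin, Golovach, and More [5]. Counting affected and unaffected elements separately is taken from the quadratic kernel in [6].

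**Our Results.** Theorem 1 gives a kernel with $(2M+3)\cdot k$ elements in $O(n^3)$ time, and hence the main theorem of [6]. The new idea is to keep, for each ordered pair $(y,z)$, those witnesses that are *nearest to $y$*. Then *every* ultrametric on the kept elements extends to all of $X$ at no extra cost. Thus no cluster of an optimal solution has to be identified, and critical cliques, cuts, matchings, and the recursion all become unnecessary.

Theorem 2 is an optional refinement to $5k$ elements, which also implies the quadratic kernel of [6]. We do not reach the constant 2 of [4]. None of the cited results is used in our proofs.

**Basic Notation.** Fix the input $(X,D,k)$ and let $n:=|X|$. A *conflict* is a triple whose largest distance under $D$ occurs only once. If $\{x,y,z\}$ is not a conflict, then

$$D(x,y)\le\max\{D(x,z),D(y,z)\},\ \text{ with equality if } D(x,z)\ne D(y,z).\tag{1}$$

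With an ultrametric in place of $D$, (1) holds for every triple.

Let $U$ be an ultrametric on $Y\subseteq X$. Its *error* on a pair $\{x,y\}\subseteq Y$ is $|U(x,y)-D(x,y)|$, an integer between $0$ and $M$. We write $\mathrm{cost}(U)$ for the sum of these errors and $\mathrm{opt}(Y)$ for the minimum cost of an ultrametric on $Y$.

**Kernelization.** A *kernelization* is a polynomial-time algorithm that either correctly answers "no" or outputs an equivalent instance, the *problem kernel*, whose parameter is at most $k$ and whose size is bounded in terms of $k$.

## 2. A Simple Reinsertion Strategy

Let $U$ be an ultrametric on $Y\subsetneq X$ and let $v\in X\setminus Y$. Write $r(x):=D(v,x)$. For distinct $x,y\in Y\cup\{v\}$, define

$$U_v(x,y):=\begin{cases}\max\{r(x),r(y)\} & \text{if } r(x)\ne r(y),\\ \min\{U(x,y),r(x)\} & \text{if } r(x)=r(y).\end{cases}$$

Since $r(v)=0$, pairs containing $v$ fall under the first case and have error zero. We call a pair $\{x,y\}\subseteq Y$ *moved* if $U_v(x,y)\neq U(x,y)$. A moved pair is *bad* if it forms a conflict with $v$, and *good* otherwise.

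**Lemma 1.** *The function $U_v$ is an ultrametric. On every good pair, its error is smaller than that of $U$.*

*Proof.* Consider a triple, and let $t$ be its largest $r$-value. All three distances under $U_v$ are at most $t$. If the three $r$-values are not all equal, then at least two of these distances equal $t$. If they are all equal, then $U_v=\min\{U,t\}$ on the triple, so the largest distance occurs at least twice, as it does under $U$.

Let $\{x,y\}$ be good, and apply (1) to $\{x,y,v\}$. If $r(x)\ne r(y)$, then $D(x,y)=U_v(x,y)\ne U(x,y)$. If $r(x)=r(y)$, then $D(x,y)\le r(x)=U_v(x,y)<U(x,y)$. In both cases the error drops. □

## 3. Preprocessing and Data Reduction

By Lemma 1, only bad pairs can make a reinsertion expensive. We keep enough elements to ensure that the good pairs pay for them.

**An $O(M\cdot k)$-Element Problem Kernel.** The following rule is applied once. Initially, all elements are unmarked.

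**Reduction Rule 1.**

1. *While some conflict has at least two unmarked elements, choose it and mark all its elements. Let $Z$ be the set marked in this step.*
2. *For each ordered pair $(y,z)$ of distinct elements of $Z$ in turn, consider the unmarked elements $w$ such that $\{w,y,z\}$ is a conflict. Mark the $M$ of them with smallest $D(w,y)$, breaking ties arbitrarily, or all of them if there are fewer. Call this set $W(y,z)$.*
3. *Delete all unmarked elements. Let $K$ be the remaining set.*

The sets $W(y,z)$ are disjoint from each other and from $Z$. Moreover,

$$\text{every conflict has at least two elements in } Z.\tag{2}$$

**Lemma 2.** *Rule 1 preserves the optimum, that is, $\mathrm{opt}(K)=\mathrm{opt}(X)$.*

*Proof.* Restricting an ultrametric to $K$ shows $\mathrm{opt}(K)\le\mathrm{opt}(X)$. For the converse, we put the deleted elements back one at a time. So let $K\subseteq Y\subsetneq X$, let $v\in X\setminus Y$, and let $U$ be an ultrametric on $Y$. We show that $\mathrm{cost}(U_v)\le\mathrm{cost}(U)$.

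Each good pair lowers the cost by at least one, and each bad pair raises it by at most $M$. It therefore suffices to assign $M$ good pairs to each bad pair, using no good pair twice.

Let $\{y,z\}$ be bad, with $r(y)\le r(z)$. Since $v\notin Z$, we have $y,z\in Z$ by (2).

> *Claim.* If $w\in Y\setminus Z$ and $D(w,y)\le r(y)$, then $\{w,y\}$ or $\{w,z\}$ is good.

By (2), neither $\{v,w,y\}$ nor $\{v,w,z\}$ is a conflict. So we only have to show that one of the two pairs is moved. Suppose that neither is. By (1), we have $r(w)\le\max\{D(w,y),r(y)\}=r(y)$, and hence $U(w,y)=U_v(w,y)\le r(y)$.

**Case 1: $r(y)=r(z)$.** Then also $U(w,z)=U_v(w,z)\le r(y)$. Applying (1) to $U$ gives $U(y,z)\le r(y)$, so $U_v(y,z)=U(y,z)$.

**Case 2: $r(y)<r(z)$.** Then $r(w)<r(z)$, so $U(w,z)=U_v(w,z)=r(z)>U(w,y)$. Applying (1) to $U$ gives $U(y,z)=r(z)=U_v(y,z)$.

Both cases contradict that $\{y,z\}$ is moved. This proves the claim.

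In Step 2, the element $v$ was a candidate for $W(y,z)$ but was not taken. Hence $W(y,z)$ has $M$ elements, and each $w\in W(y,z)$ satisfies $D(w,y)\le D(v,y)=r(y)$. For each such $w$, the claim provides a good pair whose only element outside $Z$ is $w$. Since the sets $W(\cdot,\cdot)$ are disjoint, no good pair is used twice. □

**Theorem 1.** *For $M$-Hierarchical Tree Clustering, a problem kernel with at most $(2M+3)\cdot k\le 2k\cdot(M+2)$ elements can be computed in $O(n^3)$ time.*

*Proof.* Apply Rule 1. Answer "no" if $|K|>(2M+3)\cdot k$. Otherwise, output the restriction of $D$ to $K$ with parameter $k$, which is equivalent to the input by Lemma 2.

To justify the answer "no", let $U$ be an ultrametric on $X$ of cost at most $k$. Call a pair *modified* if $U$ has positive error on it, and call an element *affected* if it lies in a modified pair. There are at most $k$ modified pairs, and every conflict contains one. We count three kinds of elements of $K$.

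- At most $2k$ elements are affected.
- At most $k$ elements of $Z$ are unaffected. Indeed, no two conflicts chosen in Step 1 share a pair, so at most $k$ are chosen, and each has at most one unaffected element.
- At most $2Mk$ elements of $K\setminus Z$ are unaffected. Indeed, if $w\in W(y,z)$ is unaffected, then $\{y,z\}$ is modified, which holds for at most $2k$ ordered pairs $(y,z)$.

Thus $|K|\le(2M+3)\cdot k$.

Step 1 needs one pass over all triples. For Step 2, sort $X$ by distance from $y$, once for each $y\in Z$. Each set $W(y,z)$ is then found by one scan of the list of $y$. The total time is $O(n^3)$. □

This completes the proof of the main theorem of [6].

**An $O(k)$-Element Problem Kernel.** The factor $M$ entered only as a crude bound on the error of a bad pair. To remove it, define for a conflict $\{w,y,z\}$

$$g_w(y,z):=\bigl|D(y,z)-\max\{D(w,y),D(w,z)\}\bigr|.$$

**Reduction Rule 2.** *Proceed as in Rule 1, but build each set $W(y,z)$ as follows. Start with the empty set and scan the candidates $w$ by nondecreasing $D(w,y)$. Mark $w$ and add it to $W(y,z)$ if at that moment $|W(y,z)|<g_w(y,z)$.*

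**Theorem 2.** *For $M$-Hierarchical Tree Clustering, a problem kernel with at most $5k$ elements can be computed in $O(n^3)$ time.*

*Proof.* Apply Rule 2 instead of Rule 1, and answer "no" if $|K|>5k$. The running time is unchanged.

For correctness, consider a bad pair $\{y,z\}$ with $r(y)\le r(z)$ in the proof of Lemma 2. Since it is moved, $U_v(y,z)=\max\{r(y),r(z)\}$, so its error under $U_v$ is $g_v(y,z)$. When the scan passed over $v$, the set $W(y,z)$ already had at least $g_v(y,z)$ elements $w$, all with $D(w,y)\le r(y)$. As before, the claim gives each of them a good pair of its own. Hence $\mathrm{opt}(K)=\mathrm{opt}(X)$.

In the proof of Theorem 1, only the third count changes. Suppose that the $i$th element $w$ added to $W(y,z)$ is unaffected, and let $t:=\max\{D(w,y),D(w,z)\}$. If $D(w,y)\ne D(w,z)$, then $U(y,z)=t$ by (1). Otherwise, $U(y,z)\le t<D(y,z)$, since $\{w,y,z\}$ is a conflict. Either way,

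$$i\le g_w(y,z)\le|U(y,z)-D(y,z)|.$$

So $W(y,z)$ has at most $|U(y,z)-D(y,z)|$ unaffected elements. Over all ordered pairs these numbers sum to at most $2k$, and therefore $|K|\le 2k+k+2k$. □

**Corollary 1.** *A problem kernel with at most $k\cdot(k+2)$ elements can be computed in $O(n^3)$ time.*

*Proof.* For $k\ge3$ we have $5k\le k\cdot(k+2)$. For $k\le2$, Theorem 2 leaves at most ten elements. Try the constantly many ways of making at most $k$ unit changes, and accordingly output the empty instance or answer "no". □

## 4. Conclusion

A linear kernel for $M$-Hierarchical Tree Clustering can be obtained by greedy marking and deletion alone. The marking does not depend on $k$. Moreover, the proof of Lemma 2 extends any ultrametric on the kernel, optimal or not, to the whole input in $O(n^3)$ time without raising its cost. The rules can thus precede approximation algorithms and heuristics as well as exact ones. We leave open whether deletion alone can achieve the bound $2k$ of Cao and Chen [4], and how the rules perform on the protein data studied in [6].
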